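\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Sequencing orders by size in two-carousel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One picker alternates between two carousels. The sizes of the orders are known, item positions are independent and uniform, and handling times are neglected. We ask in which sequence the orders should be released. For three nearest-item strategies we show that the zigzag sequence (largest, smallest, second largest, and so on) minimises the expected makespan up to $7/2$ rotations, however many orders there are. This holds for all order sizes on unidirectional carousels, and for sizes of at least two on bidirectional ones. It gives a formula for the maximal throughput. For one of the bidirectional strategies we show that the result fails if single-item orders are allowed. If unidirectional carousels avoid the biggest gap instead, the zigzag sequence is the worst one, up to a constant.
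\end{abstract}

\section{Introduction}

A warehouse carousel is a loop of bins that turns in order to bring items to a stationary picker. Carousels are often installed in pairs, so that one of them can turn to the first item of its next order while the picker works at the other. How much time this saves depends on which orders are neighbours. A large order occupies the picker for a long time but needs little preparation, because one of its items is likely to be near. For a small order the opposite is true.

The literature on carousels is surveyed in \cite{LV}. Pairs of carousels with single-item orders were analysed in \cite{PPF,VAW}. Bossier, Vlasiou and Adan \cite{BVA} allow several items per order. For three strategies that begin with the nearest item, they show that the sojourn time distribution is the fixed point of a contraction. They also simulate three kinds of order streams: equal sizes, a different size on each carousel, and independent random sizes. The effect of autocorrelation in a related alternating queue is illustrated numerically in \cite{VAB}. In these studies the order stream is given.

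A warehouse with a backlog can choose its stream. This suggests the following question, which to our knowledge has not been considered: \emph{given the sizes of a batch of orders, in which sequence should they be fed to a pair of carousels?} Sequencing has been studied for a single carousel with known item positions \cite{BP,vdB}. Closer to our question are stochastic flow shops with blocking, where optimal sequences of stochastically ordered jobs are known in several cases \cite{Pin,WP}. With two machines, the cost there is a sum over consecutive pairs of jobs, and one obtains a travelling salesman problem on a permuted Monge matrix \cite{KK}. For carousels there is no such reduction, since every order affects the waiting times of all later orders, with alternating signs.

In this paper we answer the question, up to an additive constant, for the three strategies analysed in \cite{BVA}. On bidirectional carousels we assume that every order has at least two items. Let $n_{(1)}\leqslant\dots\leqslant n_{(K)}$ be the sizes, and let $\sigma(m,n)$ be the long-run time per order when one carousel receives only orders of size $m$ and the other only orders of size $n$. Put
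\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{i=1}^K\sigma\bigl(n_{(i)},n_{(K+1-i)}\bigr).
\end{equation}
We prove that every sequence takes expected time at least $\Sigma-1$, measured in rotations, and that the \emph{zigzag sequence}
\[
\bz=(n_{(K)},n_{(1)},n_{(K-1)},n_{(2)},\dots)
\]
takes at most $\Sigma+\frac52$. Thus the larger half of the orders should go to one carousel and the smaller half to the other, and the unbalanced systems simulated in \cite{BVA} determine the optimal throughput. If there are only a few large orders, $\bz$ packs them into every second position. This is in contrast with the evenly spread sequences that are optimal in many routing and admission problems \cite{AGH,Haj}. In the example of Section~\ref{s:comp}, the gain in throughput over a random sequence is more than $18\%$.

If the expected makespan were submodular in the sizes, after reversing their ordering on one carousel, the lower bound would follow from the rearrangement inequality of Lorentz \cite{Lor}. In general it is not submodular. Our main work is to prove that the submodular inequality does hold for a restricted family of exchanges. We then show that this family suffices for a version of the greedy argument of Edmonds \cite{Edm}.

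Section~\ref{s:prel} describes the model and evaluates the zigzag sequence. Section~\ref{s:uni} proves the lower bound for unidirectional carousels. Section~\ref{s:bi} treats bidirectional carousels and gives a counterexample with single-item orders. Section~\ref{s:comp} quantifies the gain and shows that the conclusion is reversed for a biggest-gap strategy. The longer computations are in the appendix.

\section{Preliminaries}\label{s:prel}

We use the model of \cite{BVA}. Each carousel is a circle of length 1 that turns at unit speed, and the times for removing items and for switching between carousels are neglected. The $k$-th order has $n_k$ items, and all item positions are independent and uniform. Any order may be assigned to either carousel. The sequence $\bn=(n_1,\dots,n_K)$ is chosen in advance, on the basis of the sizes only, and the carousels serve its odd and even positions respectively.

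Let $B_k$ be the preparation time of order $k$, that is, the rotation time to its first item. Let $A_k$ be the rotation time from its first item to its last. The time $S_k$ between the completions of orders $k-1$ and $k$ satisfies
\[
S_k=(B_k-S_{k-1})_++A_k,\qquad S_0=0,
\]
where $x_+=\max\{x,0\}$. The pairs $(A_k,B_k)$ are independent, but $A_k$ and $B_k$ are dependent. We wish to minimise the expected makespan $C(\bn)=\sum_k\e S_k$ under each of the following strategies.
\begin{itemize}
\item[(U)] The carousel is unidirectional and starts with the first item it meets.
\item[(N)] The carousel turns to the nearest item on either side and continues in that direction.
\item[(R)] The carousel turns to the nearest item and then collects the rest in the shorter of the two directions.
\end{itemize}
Set $\beta=1$ for (U) and $\beta=\frac12$ otherwise, so that $\p[B>z]=(1-z/\beta)^n$ on $[0,\beta]$ for an order of size $n$. We call a size $n$ \emph{admissible} if $n\geqslant1$ for (U), and if $n\geqslant2$ for (N) and (R). The norm of $L^1[0,\beta]$ is denoted by $\|\cdot\|$. The words increasing and decreasing are used in the weak sense.

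\subsection{Integral equations}

For $n\geqslant2$, the density of $(A,B)$ at $(y,w)$ is $n(n-1)y^{n-2}\ind\{y+w\leqslant1\}$ under (U), and $2n(n-1)y^{n-2}\ind\{y+2w\leqslant1\}$ under (N). In both cases $\e A=(n-1)/(n+1)$. Under (R) and for $y\leqslant\frac12$, routes with a reversal add $2n(n-1)(y-2w)^{n-2}\ind\{y>2w\}$ to the density for (N). These expressions follow by placing the first and the last item; see also \cite{BVA}.

Let $\kappa_n(\cdot,z)$ be the density of $A+B-z$ on the event $\{B>z\}$. For $x,z\in[0,\beta]$, integration gives
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_n^{\rm U}(x,z)&=nx^{n-1}\ind\{x+z\leqslant1\},\\
\kappa_n^{\rm N}(x,z)&=2n\bigl(x^{n-1}-(2x+2z-1)_+^{n-1}\bigr)_+,\\
\kappa_n^{\rm R}(x,z)&=\kappa_n^{\rm N}(x,z)+\tfrac{2n}3(x-2z)_+^{n-1}.
\end{aligned}
\end{equation}
For $n=1$ the kernel is $\beta^{-1}\ind\{x+z\leqslant\beta\}$. Given $S_{k-1}=s$, the distribution function of $S_k$ for an order of size $n$ is
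\[
G_n(x,s)=\p[A\leqslant x,\ A+B\leqslant x+s]=G_n(x,0)+\int_0^{\min\{s,\beta\}}\kappa_n(x,z)\,dz .
\]
For admissible $n$ and $x\in[0,\beta]$, and with $\hat s=\min\{s,\frac{1-x}2\}$, this reads
\begin{equation}\label{eq:G}
\begin{aligned}
G_n^{\rm U}(x,s)&=x^n+nx^{n-1}\min\{s,1-x\},\\
G_n^{\rm N}(x,s)&=2x^n+2n\hat sx^{n-1}-(2x+2\hat s-1)_+^n,\\
G_n^{\rm R}(x,s)&=G_n^{\rm N}(x,s)+x^n-\tfrac13(x-2s)_+^n .
\end{aligned}
\end{equation}
On $[0,\beta]$ the distribution function $F_k$ of $S_k$ therefore satisfies $F_k=\Omega_{n_k}F_{k-1}$, where
\begin{equation}\label{eq:Omega}
\Omega_nF(x)=G_n(x,0)+\int_0^\beta\kappa_n(x,z)\bigl(1-F(z)\bigr)\,dz .
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} For admissible $n$ we have $G_n(x,s)\geqslant G_{n+1}(x,s)$ for $x\in[0,\beta]$. The numbers $\delta_n=\sup_s\|G_n(\cdot,s)-G_{n+1}(\cdot,s)\|$, over admissible $n$, have sum at most $1$. Under \emph{(U)}, $\delta_n\leqslant\frac13$.

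\emph{(ii)} For all $m,n\geqslant1$, the maps $\Omega_n$ and $\Omega_m\Omega_n$ have Lipschitz constants at most $1$ and $\frac12$.
\end{lemma}

\begin{proof}
(i) Under (U) and (N), an extra item increases $A$ and $A+B$ and decreases $B$. It therefore increases $\max\{A,A+B-s\}$, by no more than it increases $A$. Hence $\delta_n\leqslant2/((n+1)(n+2))$. Under (R), the difference $G_n-G_{n+1}$ has the additional term $q(x)-\frac13q((x-2s)_+)$, where $q(x)=x^n(1-x)$. This term lies in $[0,q(x)]$, so $\sum_{n\geqslant2}\delta_n\leqslant\frac23+\frac1{24}$.

(ii) We have $\int_0^\beta\kappa_m(y,x)\,dy\leqslant\p[B>x]\leqslant1-x/\beta$. It remains to note that $\int_0^\beta(1-x/\beta)\kappa_n(x,z)\,dx\leqslant\frac12$. This is immediate under (U) and for $n=1$. In the other cases it follows from $\kappa_n\leqslant\frac83nx^{n-1}$.
\end{proof}

We also need an equation that runs backwards. Let $v_k(x)$ be the derivative of
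\[
x+\e[S_{k+1}+\dots+S_K\mid S_k=x].
\]
Then $v_K=1$ and
\begin{equation}\label{eq:v}
v_{k-1}(z)=1-\e\bigl[v_k(A_k+B_k-z);\,B_k>z\bigr].
\end{equation}
By induction, $\p[B_k\leqslant z]\leqslant v_{k-1}(z)\leqslant1$. If $S_0$ is given a distribution function $F$, the expected makespan becomes
\begin{equation}\label{eq:CF}
C_F(\bn)=C(\bn)-\int_0^\beta(1-F)(1-v_0)\,dz .
\end{equation}
It follows that $|C_F-C_{F'}|\leqslant\|F-F'\|$. Since $\e B\leqslant\frac12$, we also have $C-\frac12\leqslant C_F\leqslant C$. For the concatenation of two sequences this gives
\begin{equation}\label{eq:cut}
C(\bx)+C(\by)-\tfrac12\leqslant C(\bx\by)\leqslant C(\bx)+C(\by).
\end{equation}

\subsection{Alternating sequences and the zigzag sequence}

Let $\ba(m,n)=(m,n,m,n,\dots)$ have length $K$. By \eqref{eq:cut}, the limit $\sigma(m,n)=\lim_K C(\ba(m,n))/K$ exists and is symmetric, and $0\leqslant C(\ba(m,n))-K\sigma(m,n)\leqslant\frac12$ for even $K$. For odd $K$ we can apply this to $\ba(m,n)\ba(n,m)$. In both cases the sequences $\ba^i=\ba(n_{(i)},n_{(K+1-i)})$ satisfy
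\begin{equation}\label{eq:alt}
\Sigma\leqslant\frac1K\sum_{i=1}^KC(\ba^i)\leqslant\Sigma+\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:zig}
If all sizes are admissible, then $\Sigma-2\leqslant C(\bz)\leqslant\Sigma+\frac52$.
\end{lemma}

\begin{proof}
For $i\leqslant\lceil K/2\rceil$, let $F^i$ be the distribution function fixed by the contraction $\Omega_{n_{(i)}}\Omega_{n_{(K+1-i)}}$. Started from $F^i$, the $i$-th pair of $\bz$ takes expected time $2\sigma(n_{(i)},n_{(K+1-i)})$ and ends in $F^i$. If $K$ is odd, a single order of some size $n$ is left at the end. By uniqueness, the last $F^i$ is then fixed by $\Omega_n$, and from it this order takes $\sigma(n,n)$. Replacing $F^i$ by $F^{i+1}$ after the $i$-th pair and using \eqref{eq:CF}, we get
\[
|C_{F^1}(\bz)-\Sigma|\leqslant\sum_i\|F^i-F^{i+1}\| .
\]
By Lemma~\ref{lem:basic}, $\|F^i-F^{i+1}\|\leqslant\frac12\|F^i-F^{i+1}\|+\sum\delta_n$, where $n$ runs over $[n_{(i)},n_{(i+1)})$ and $[n_{(K-i)},n_{(K+1-i)})$. All these ranges are disjoint, so $|C_{F^1}(\bz)-\Sigma|\leqslant2$. Finally, $0\leqslant C-C_{F^1}\leqslant\frac12$.
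\end{proof}

\subsection{Changing two orders}

Fix positions $j<k$ and admissible sizes at all other positions. Let $C_{ca}$ be the expected makespan when $n_j=c$ and $n_k=a$. For admissible $c<d$ and $a<b$, define
\[
I=(-1)^{k-j-1}\,(C_{db}-C_{da}-C_{cb}+C_{ca}).
\]
The inequality $I\geqslant0$ says that two large orders are at a disadvantage if they are on different carousels, and at an advantage if they are on the same one.

Let $p_a(z)=\e[v_k(A+B-z);B>z]$, where $(A,B)$ belongs to an order of size $a$. By \eqref{eq:v} and \eqref{eq:CF}, changing $n_k$ from $a$ to $b$ increases $C$ by
\begin{equation}\label{eq:marg}
\text{const}+\int_0^\beta(1-F_{k-1})(p_a-p_b)\,dz,
\end{equation}
where the constant does not depend on the orders before $k$. By \eqref{eq:Omega}, changing $n_j$ from $c$ to $d$ decreases $F_i$ by $(-1)^{i-j}\phi_i$ for $j\leqslant i<k$, where
\begin{equation}\label{eq:phi}
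\phi_j(x)=\e\bigl[G_c(x,S_{j-1})-G_d(x,S_{j-1})\bigr],\qquad
\phi_i(x)=\int_0^\beta\kappa_{n_i}(x,z)\phi_{i-1}(z)\,dz .
\end{equation}
All $\phi_i$ are nonnegative, and
\begin{equation}\label{eq:I}
I=\int_0^\beta\phi_{k-1}(z)\bigl(p_a(z)-p_b(z)\bigr)\,dz .
\end{equation}
The difficulty is that $p_a-p_b$ takes both signs. We shall prove $I\geqslant0$ under the following condition.
\begin{itemize}
\item[(H)] Every position $i>j$ of the same parity as $k$ holds an order of size at most $b$. If $j$ has the same parity as $k$, then $c<b$.
\end{itemize}
Our tool is the simplest form of the variation diminishing property \cite{Kar}.

\begin{lemma}\label{lem:sign}
Suppose that $h\geqslant0$ on $(0,x_0)$, that $h\leqslant0$ on $(x_0,1)$, and that $\int_0^1h\geqslant0$. Then $\int_0^1\rho h\geqslant0$ for every nonnegative decreasing $\rho$.
\end{lemma}

\begin{proof}
This is trivial if $x_0\in\{0,1\}$. Otherwise $\rho h\geqslant\rho(x_0)h$.
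\end{proof}

\section{Unidirectional carousels}\label{s:uni}

\subsection{Exchange inequality}

\begin{lemma}\label{lem:exU}
Under \emph{(U)}, if \emph{(H)} holds and $k\leqslant K-4$, then $I\geqslant0$.
\end{lemma}

\begin{proof}
Put $\Phi(y)=\int_0^y\phi_{k-1}$. By \eqref{eq:kappa} and \eqref{eq:I},
\begin{equation}\label{eq:IU}
I=\int_0^1\Phi(1-x)\,v_k(x)\,(ax^{a-1}-bx^{b-1})\,dx .
\end{equation}
In Appendix~\ref{app:A} we show that
\begin{equation}\label{eq:future}
\int_0^1(1-x^{b+1})\,v_k(x)\,(ax^{a-1}-bx^{b-1})\,dx\geqslant0 .
\end{equation}
By Lemma~\ref{lem:sign}, it remains to prove that
\begin{equation}\label{eq:past}
\Phi(1-x)/(1-x^{b+1})\quad\text{is decreasing in }x .
\end{equation}

\emph{Case $j\leqslant k-2$.} We first show that $\phi_{k-2}(y)/y^{b-1}$ is decreasing. For $j<k-2$ this follows from \eqref{eq:kappa}, \eqref{eq:phi} and $n_{k-2}\leqslant b$. For $j=k-2$ we have $c\leqslant b-1$, so it is enough that
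\begin{equation}\label{eq:ratio}
\frac{G_c(y,s)-G_d(y,s)}{y^c}=1-y^{d-c}+\Bigl(\frac cy-dy^{d-c-1}\Bigr)\min\{s,1-y\}
\end{equation}
is decreasing in $y$. The expression in parentheses is decreasing, and the minimum has slope $0$ or $-1$. The derivative is therefore at most $-(d-c)y^{d-c-1}+(dy^{d-c-1}-c/y)_+\leqslant0$.

It follows that $\Psi(u)/u^b$ is decreasing, where $\Psi(u)=\int_0^u\phi_{k-2}$. With $n=n_{k-1}$ we have
\[
\Phi(1-x)=\int_x^1n(1-u)^{n-1}\frac{\Psi(u)}{u^b}\;u^b\,du .
\]
Up to a constant factor, the ratio in \eqref{eq:past} is thus a weighted average over $[x,1]$ of a decreasing function. Hence it is decreasing.

\emph{Case $j=k-1$.} Property \eqref{eq:past} is preserved by sums and mixtures. We may therefore take $d=c+1$ and $S_{j-1}=s$ constant. By \eqref{eq:G}, $\phi_j(y)=(1-y)^2g(y)$, where
\[
g=\theta g_1+(1-\theta)g_2,\qquad g_1=cy^{c-1},\quad g_2=\frac{y^c}{1-y},\quad\theta=\min\Bigl\{1,\frac s{1-y}\Bigr\}.
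\]
The ratio $\bar g(y)=\Phi(y)/\int_0^y(1-u)^2du$ is a running average of $g$, so it increases wherever $g\geqslant\bar g$. The functions $g_1,g_2,\theta$ are increasing. For $y\leqslant c/(c+1)$ we have $g_1\geqslant g_2$, so $g$ is increasing there and $g\geqslant\bar g$. For $y\geqslant c/(c+1)$ we have $g\geqslant g_1\geqslant c(\frac c{c+1})^{c-1}\geqslant1$. Since $\Phi(1)\leqslant\delta_c\leqslant\frac13$, it follows for these $y$ that
\[
\Phi(y)\leqslant\tfrac13-\int_y^1(1-u)^2du=\int_0^y(1-u)^2du ,
\]
and so $\bar g\leqslant1\leqslant g$. Thus $\bar g$ is increasing, which means that $\Phi(1-x)/(1-x^3)$ is decreasing. As $b\geqslant2$, the function $(1-x^3)/(1-x^{b+1})$ is decreasing too, and \eqref{eq:past} follows.
\end{proof}

\begin{remark}
Some condition like (H) is needed. Take $j=1$, $k=3$ and $n_2=n_4=1$, and let $d$ and $n_5$ tend to infinity. Then $v_3(x)\to x$, and $\Phi(1-x)$ tends to a positive multiple of $1-x^{c+2}$. For $(a,b,c)=(2,3,4)$, the integral \eqref{eq:IU} tends to a positive multiple of $\frac2{27}-\frac3{40}<0$.
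\end{remark}

\subsection{The optimal sequence}

\begin{theorem}\label{th:U}
Under \emph{(U)}, every ordering $\bn$ of every batch satisfies $C(\bn)\geqslant\Sigma-1$. Consequently $C(\bz)\leqslant\min_{\bn}C(\bn)+\frac72$.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the set of integer sequences of length $K$ with entries between $n_{(1)}$ and $n_{(K)}$. Let $\mathbf e$ consist of four orders of size $n_{(1)}$, and put $D(\bx)=C(\bx\mathbf e)-C(\mathbf e)$. By \eqref{eq:cut}, $C-\frac12\leqslant D\leqslant C$. The appended orders never violate (H), and they allow us to use Lemma~\ref{lem:exU} at all positions up to $K$.

A \emph{move} raises the size at an odd position by one, or lowers the size at an even position by one. In these terms, Lemma~\ref{lem:exU} says the following: if (H) holds, then making moves at one position can only decrease the increment of $D$ caused by a move at another position. We write $\bx\wedge\by$ for the sequence that takes the minimum at odd positions and the maximum at even ones.

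\emph{A chain of sequences.} Join $(n_{(1)},n_{(K)})$ to $(n_{(K)},n_{(1)})$ by steps $(t,s)\to(t+1,s)$ and $(t,s)\to(t,s-1)$, passing through all pairs $(n_{(i)},n_{(K+1-i)})$. Carry out each step on $\ba(t,s)$ by single moves. Odd positions are raised from right to left, and even positions are lowered from left to right. This gives a chain $\by^0,\dots,\by^M$ that contains every $\ba^i$. The directions ensure the following property.
\begin{itemize}
\item[($*$)] When a move changes a position between the sizes $a$ and $a+1$, all earlier positions of its parity have size $a$, and all later ones have size $a+1$. The positions of the other parity have a common size.
\end{itemize}

\emph{Comparison with the chain.} Let $\bx\in\mathcal X$. The sequences $\bx\wedge\by^m$ lead from $\by^0$ to $\bx$. Suppose that the $m$-th move is at position $\ell$, between the sizes $a$ and $a+1$. Then $\bx\wedge\by^m$ either equals $\bx\wedge\by^{m-1}$ or is obtained from it by the same move, and which of the two occurs depends only on $x_\ell$. We claim that in the second case
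\begin{equation}\label{eq:greedy}
D(\bx\wedge\by^m)-D(\bx\wedge\by^{m-1})\geqslant D(\by^m)-D(\by^{m-1}).
\end{equation}
To see this, we transform $\bx\wedge\by^m$ into $\by^m$ by moves at positions $i\neq\ell$. It suffices to do so in such a way that (H) always holds for the two positions $i$ and $\ell$.
\begin{enumerate}
\item Raise the odd positions $i>\ell$, each in one step, to their common target $b$. No odd position after $\ell$ exceeds $b$. If $\ell$ is odd, then $a<a+1=b$ by ($*$).
\item Lower the even positions $i>\ell$ to their common target, one unit at a time, always choosing a largest one. If its size is $b$, then no even position after $\ell$ exceeds $b$. If $\ell$ is even, then $b>a+1$ by ($*$).
\item For $i=\ell-1,\ell-2,\dots,1$ in turn, set position $i$ to its target in one step. Now $\ell$ is the later position and $b=a+1$. By ($*$), the positions after $i$ of the same parity as $\ell$ have size at most $b$. If $i$ has that parity, then its target is $a$, so the smaller of its two sizes is less than $b$.
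\end{enumerate}
This proves \eqref{eq:greedy}.

\emph{Averaging.} Let $\chi_\ell(x)$ be the sum of $D(\by^m)-D(\by^{m-1})$ over those moves of the chain that bring position $\ell$ from its initial size to $x$. Summing \eqref{eq:greedy} gives
\begin{equation}\label{eq:lin}
D(\bx)\geqslant D(\by^0)+\sum_{\ell=1}^K\chi_\ell(x_\ell),\qquad\bx\in\mathcal X,
\end{equation}
with equality for every member of the chain.

Let $\bn^1,\dots,\bn^K$ be the cyclic shifts of $\bn$. At each position, both $\bn^1,\dots,\bn^K$ and $\ba^1,\dots,\ba^K$ run through the sizes of the batch. The right-hand side of \eqref{eq:lin} therefore has the same sum over the two families, and so $\sum_iD(\bn^i)\geqslant\sum_iD(\ba^i)$. By \eqref{eq:cut}, $D(\bn^i)\leqslant C(\bn^i)\leqslant C(\bn)+\frac12$. By \eqref{eq:alt}, the average of the $D(\ba^i)$ is at least $\Sigma-\frac12$. Hence $C(\bn)\geqslant\Sigma-1$, and Lemma~\ref{lem:zig} gives the second statement.
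\end{proof}

\section{Bidirectional carousels}\label{s:bi}

\subsection{Orders with at least two items}

The proof of Theorem~\ref{th:U} depends on the strategy only through Section~\ref{s:prel} and the exchange inequality. The latter has the following counterpart.

\begin{lemma}\label{lem:exB}
Under \emph{(N)} or \emph{(R)}, if all sizes are at least $2$ and \emph{(H)} holds, then $I\geqslant0$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:B}.
\end{proof}

No size below $n_{(1)}$ occurs in the proof of Theorem~\ref{th:U}, so we obtain the following.

\begin{theorem}\label{th:B}
Under \emph{(N)} or \emph{(R)}, every ordering $\bn$ of a batch without single-item orders satisfies $C(\bn)\geqslant\Sigma-1$. Consequently $C(\bz)\leqslant\min_{\bn}C(\bn)+\frac72$.
\end{theorem}

\begin{corollary}
Consider \emph{(U)}, \emph{(N)} or \emph{(R)} and batches with admissible sizes. Suppose that, as $K\to\infty$, the empirical distribution of the sizes converges to a probability distribution with quantile function $Q$. Then the maximal throughput $K/\min_{\bn}C(\bn)$ and the throughput $K/C(\bz)$ both converge to
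\[
\Bigl(\int_0^1\sigma\bigl(Q(u),Q(1-u)\bigr)\,du\Bigr)^{-1}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Sigma}, $\Sigma/K$ is this integral for the empirical quantile function. That function takes integer values, so at almost every $u$ it is eventually equal to $Q(u)$. Since $\sigma$ is bounded, dominated convergence applies.
\end{proof}

\begin{remark}
The numbers $\sigma(m,n)$ can be computed by successive substitution, as in \cite{BVA}. If $F$ is the fixed point of $\Omega_n\Omega_m$, then $2\sigma(m,n)$ is the sum of the two mean travel times $\e A$ and of
\[
\int_0^\beta\bigl[F(z)(1-z/\beta)^m+\Omega_mF(z)(1-z/\beta)^n\bigr]dz.
\]
\end{remark}

\subsection{Single-item orders}

For strategy (N), the restriction on the sizes cannot simply be removed.

\begin{theorem}\label{th:counter}
Under \emph{(N)}, there are an integer $M>2$ and an $\varepsilon>0$ with the following property. Consider $J$ orders of size $2$ and $(M-1)J$ orders of size $1$, and let $\bn$ have the orders of size $2$ in every $M$-th position. Then $C(\bn)\leqslant C(\bz)-\varepsilon J$ for all large $J$.
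\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:C}.
\end{proof}

On these batches the zigzag sequence is thus asymptotically optimal for carousels that turn one way, but not for carousels that turn both ways under (N).

\section{Comparison of sequences and strategies}\label{s:comp}

To see how much sequencing can gain, take a mix of the kind simulated in \cite{BVA}: a fraction $p$ of the orders have one item, and the others have $n$ items. We use strategy (U) and let $n\to\infty$. Replacing $(A,B)$ by $(1,0)$ for a large order changes the makespan by at most $1-A+B$, whose mean tends to zero. We may therefore make this replacement.

With independent random sizes, the stationary equation is $F(x)=p\bigl(1-\int_0^{1-x}F\bigr)$ for $x<1$. Its solution is $F(x)=p\sin(px)+p(\sec p-\tan p)\cos(px)$, with mean $\sec p-\tan p$. For $p=1$ this gives the known value $\sigma(1,1)=\mu:=\sec1-\tan1=0.29340\ldots$; cf.\ \cite{BVA,PPF}. A single-item order that follows a large one takes no time. The long-run times per order are therefore as follows.
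\begin{center}
\begin{tabular}{lcc}
\hline
Sequence & Time per order & $p=\frac12$\\
\hline
zigzag & $1-p+(2p-1)_+\,\mu$ & $0.500$\\
random & $\sec p-\tan p$ & $0.593$\\
sorted by size & $1-p+p\mu$ & $0.647$\\
\hline
\end{tabular}
\end{center}
For $p=\frac12$, the throughput of the zigzag sequence is $18.6\%$ higher than that of a random sequence, and $29.3\%$ higher than that of the sorted one.

This gain relies on the short preparation times of large orders. Consider instead a unidirectional carousel that starts each order at the item after the biggest gap, which is another strategy simulated in \cite{BVA}. Here supermodularity holds without restriction, so we are in the classical setting of \cite{Lor}, and the conclusion is reversed.

\begin{proposition}
For unidirectional carousels that avoid the biggest gap, $C(\bz)\geqslant\max_{\bn}C(\bn)-3$ for every batch.
\end{proposition}

\begin{proof}
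By rotation invariance, $B$ is uniform on $[0,1]$ and independent of $A$. Moreover $A\in[0,1]$ is stochastically increasing in the size, and $\kappa_n\leqslant1$. Hence the monotonicity, summability and contraction statements of Lemma~\ref{lem:basic} hold with $\beta=1$. So do \eqref{eq:cut}, \eqref{eq:alt}, \eqref{eq:I} and Lemma~\ref{lem:zig}, with $\Sigma$ computed for this strategy.

We now have $p_a(z)=\int_0^{1-z}\e\,v_k(A+u)\,du$. By \eqref{eq:v}, every $v_k$ is therefore increasing. It follows that $p_a\leqslant p_b$, so that $I\leqslant0$ always. The proof of Theorem~\ref{th:U}, with $D=C$ and the inequalities reversed, gives $\sum_iC(\bn^i)\leqslant\sum_iC(\ba^i)$. Hence $C(\bn)\leqslant\Sigma+1\leqslant C(\bz)+3$.
\end{proof}

In the example with $p=\frac12$, the zigzag sequence now needs $0.750$ per order, while the sorted one still needs $0.647$. The release sequence and the picking strategy should thus be chosen together. We have not determined the best sequence for bidirectional carousels with single-item orders, or for bidirectional carousels that avoid the biggest gap.

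\appendix

\section{Proof of inequality \eqref{eq:future}}\label{app:A}

Write $\Lambda(f)=\int_0^1(1-x^{b+1})f(x)(ax^{a-1}-bx^{b-1})\,dx$, and put $r=n_{k+1}$ and $m=n_{k+2}$. By (H), $m\leqslant b$ and $n_{k+4}\leqslant b$. By \eqref{eq:v}, every $v_i$ is increasing, and $v_k'(x)=r(1-x)^{r-1}v_{k+1}(1-x)$. For $1\leqslant\ell\leqslant r$, the function $v_k'(x)/(1-x)^{\ell-1}$ is therefore decreasing. As $v_k(0)\geqslant0$, so is $v_k(x)/(1-(1-x)^\ell)$. Lemma~\ref{lem:sign} now gives
\begin{equation}\label{eq:test}
\Lambda(v_k)\geqslant0\quad\text{if}\quad\Lambda\bigl(1-(1-x)^\ell\bigr)\geqslant0\ \text{ for some }1\leqslant\ell\leqslant r .
\end{equation}

If $a\geqslant2$, we take $\ell=1$. Indeed, $ab\geqslant b+2$, and
\[
\Lambda(x)=\frac{a(b+1)}{(a+1)(a+b+2)}-\frac b{2b+2}=\frac{(b-a)(ab-b-2)}{(a+1)(a+b+2)(2b+2)}\geqslant0 .
\]

From now on $a=1$. Put $\lambda=\Lambda/(b^2-1)$. Direct integration gives
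\[
\gamma_i:=\lambda(x^i)=-\frac{(i-1)(i+b+2)+2}{(i+1)(i+b)(i+b+2)(i+2b+1)} .
\]
In particular,
\[
\gamma_0=\frac1{(b+2)(2b+1)},\quad\gamma_1=-\frac1{2(b+1)^2(b+3)},\quad\gamma_2=-\frac{b+6}{3(b+2)(b+4)(2b+3)} .
\]
The number $2\gamma_1-\gamma_2$ has the sign of $b^4+5b^3-8b^2-57b-54$, which is positive for $b\geqslant4$. The number $3\gamma_1-3\gamma_2+\gamma_3$ equals $0$ for $b=2$ and $1/280$ for $b=3$. By \eqref{eq:test}, two cases remain: $r=1$ with $b\geqslant4$, and $r\leqslant2$ with $b\leqslant3$.

For these we apply \eqref{eq:v} twice:
\begin{equation}\label{eq:twice}
v_k(x)=1-(1-x)^r+\int_x^1r(1-u)^{r-1}P(u)\,du,\qquad P(u)=\int_0^umy^{m-1}v_{k+2}(y)\,dy .
\end{equation}
Since $\gamma_0>0$, Lemma~\ref{lem:sign} gives $\lambda(\ind_{[0,u]})\geqslant0$ for all $u$. Replacing $P$ by a smaller function can therefore only decrease $\lambda(v_k)$. Put $w_i=(\gamma_0-\gamma_{i+1})/(i+1)$. If $P(u)\geqslant\sum_i\alpha_iu^i$, then
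\begin{equation}\label{eq:lb}
\lambda(v_k)\geqslant
\begin{cases}
\gamma_1+\sum_i\alpha_iw_i,&r=1,\\
2\gamma_1-\gamma_2+2\sum_i\alpha_i(w_i-w_{i+1}),&r=2.
\end{cases}
\end{equation}
From $v_{k+2}(y)\geqslant y$ we always have $P(u)\geqslant\frac m{m+1}u^{m+1}$.

\emph{The case $r=1$, $b\geqslant4$.} For $3\leqslant i\leqslant b+2$,
\[
-\gamma_i\geqslant\frac{i-1}{i+1}\cdot\frac1{(i+b)(i+2b+1)}\geqslant\frac1{12(b+1)^2}.
\]
Also $(b+1)^2\gamma_0\geqslant\frac{25}{54}$ and $\frac m{(m+1)(m+2)}\geqslant\frac b{(b+1)(b+2)}$. Hence \eqref{eq:lb} gives
\[
(b+1)^2(b+3)\lambda(v_k)\geqslant-\frac12+\frac{b(b+3)}{(b+1)(b+2)}\Bigl(\frac{25}{54}+\frac1{12}\Bigr)\geqslant-\frac12+\frac{14}{15}\cdot\frac{59}{108}>0 .
\]

\emph{The case $r\leqslant2$, $b\leqslant3$.} For $b=2$ we need a better bound on $v_{k+2}$. If $n_{k+3}\geqslant2$, then $v_{k+2}(y)\geqslant2y-y^2$. If $n_{k+3}=1$, we use \eqref{eq:twice} at position $k+2$. Since $n_{k+4}\in\{1,2\}$ and $v_{k+4}(y)\geqslant y$, it gives $v_{k+2}(y)\geqslant y+\frac16(1-y^3)$. The values of $\gamma_i$ that we need are
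\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccc}
i&0&1&2&3&4&5&6&7\\\hline
b=2&\frac1{20}&-\frac1{90}&-\frac1{63}&-\frac1{70}&-\frac{13}{1080}&-\frac{19}{1890}&-\frac{13}{1540}&-\frac{17}{2376}\\
b=3&\frac1{35}&-\frac1{192}&-\frac1{105}&-\frac3{320}&-\frac{29}{3465}&-\frac7{960}&-\frac{19}{3003}&
\end{array}
\]
The next table lists all possibilities. Its last two columns give the right-hand side of \eqref{eq:lb}, multiplied by $10^5$ and rounded down.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ccll|rr}
b&m&\text{bound on }v_{k+2}&\text{bound on }P&r=1&r=2\\\hline
3&1&y&\frac12u^2&111&252\\
3&2&y&\frac23u^3&94&185\\
3&3&y&\frac34u^4&17&114\\
2&1&2y-y^2&u^2-\frac13u^3&514&315\\
2&2&2y-y^2&\frac43u^3-\frac12u^4&356&71\\
2&1&y+\frac16(1-y^3)&\frac16u+\frac12u^2-\frac1{24}u^4&459&321\\
2&2&y+\frac16(1-y^3)&\frac16u^2+\frac23u^3-\frac1{15}u^5&215&7
\end{array}
\]
All entries are positive, which completes the proof.

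\section{Proof of Lemma~\ref{lem:exB}}\label{app:B}

Throughout, $x,z\in(0,\frac12)$ and $L=1-2z$. Since all sizes are at least 2, we have $\underline v\leqslant v_k\leqslant1$, where $\underline v(y)=1-(1-2y)_+^2$. Hence
\[
p_a(z)-p_b(z)\geqslant h(L):=\e[\underline v(A+B-z);B>z]-L^b,
\]
where $(A,B)$ belongs to an order of size $a$.

The event $\{B>z\}$ has probability $L^a$. On it, the items lie at $z+LU_{(1)}<\dots<z+LU_{(a)}$, where the $U_{(i)}$ are uniform order statistics. By symmetry, suppose that the first is the nearest; this does not depend on $L$. Then $A+B-z$ equals $LU_{(a)}$ under (N), and $\min\{LU_{(a)},1-L(U_{(2)}-2U_{(1)})\}$ under (R). Both are concave and nonnegative in $L$, and $\underline v$ is concave and increasing. Thus $h(L)=L^af(L)-L^b$ with $f$ concave and nonnegative, and $h(L)/L^{a+1}$ is decreasing. So $h$ has the sign pattern required in Lemma~\ref{lem:sign}.

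Since $(x-2z)_+\leqslant x(1-4z)_+\leqslant xL^2$, we have $\kappa_a(x,z)\leqslant2ax^{a-1}(1+L^2/3)$. Therefore
\[
h(L)\geqslant L^a-L^b-\epsilon_a\Bigl(1+\frac{L^2}3\Bigr),\qquad\epsilon_a=\int_0^{1/2}2ax^{a-1}(1-2x)^2dx=\frac{2^{2-a}}{(a+1)(a+2)} .
\]
We deduce that
\begin{equation}\label{eq:two}
\int_0^1L\,h(L)\,dL\geqslant0,\qquad\int_0^1(1-L)L^{b+1}h(L)\,dL\geqslant0 .
\end{equation}
Indeed, the mean of $h$ under the density $2L$ is at least $\frac2{(a+2)(a+3)}-\frac76\epsilon_a$. This is positive because $\frac{a+1}{a+3}\geqslant\frac35>\frac7{12}$. Under the density proportional to $(1-L)L^{b+1}$, the mean of $L^a-L^b$ is
\[
\frac{(b+2)(b+3)}{(a+b+2)(a+b+3)}-\frac{(b+2)(b+3)}{(2b+2)(2b+3)} .
\]
The first fraction increases with $b$ and the second decreases. The mean is thus at least its value at $b=a+1$, which is $\frac{(a+3)(a+4)}{(a+2)(2a+3)(2a+5)}$. For $a=2$ this is $\frac5{42}>\frac19=\frac43\epsilon_2$. For $a\geqslant3$ it exceeds $\frac1{4(a+2)}>\frac43\epsilon_a$. This proves \eqref{eq:two}.

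By \eqref{eq:I}, \eqref{eq:two} and Lemma~\ref{lem:sign} in the variable $L$, it now suffices to prove the following.
\begin{itemize}
\item[(a)] If $j=k-1$, then $\phi_{k-1}(x)/(1-2x)$ is increasing in $x$.
\item[(b)] If $j\leqslant k-2$, then $\phi_{k-1}(x)/\bigl(x(1-2x)^{b+1}\bigr)$ is increasing in $x$.
\end{itemize}
When we study $\phi_j$, we may take $S_{j-1}=s$ constant. We write $\xi=(2x+2s-1)_+$ and $\eta=(x-2s)_+$. Note that $\xi\leqslant x$ if $x\leqslant1-2s$, and that $G_n^{\rm N}(x,s)=G_n^{\rm U}(x,1)$ if $x\geqslant1-2s$.

\emph{Proof of (a).} We may take $d=c+1$. The function $q(x)=x^c(1-x)$ is increasing on $[0,\frac12]$. It is convex there, except when $c=2$ and $x>\frac13$. For $c=2$ we have $q'\leqslant\frac13$ everywhere, while $q\geqslant\frac2{27}$, $q'\geqslant\frac14$ and $q''\geqslant-1$ on $[\frac13,\frac12]$.

The additional term of $\phi_j$ under (R) is $q(x)-\frac13q(\eta)$. By the facts just listed, it is nonnegative and increasing, so we need only consider (N). For $x\geqslant1-2s$ we have $\phi_j=cx^{c-1}(1-x)^2$, and $(1-x)^2/(1-2x)$ is increasing. For $x<1-2s$,
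\[
\phi_j=2q(x)+2sq'(x)-q(\xi),\qquad\phi_j'=2q'(x)-2q'(\xi)+2sq''(x).
\]
If $q$ is convex on $[0,x]$, then $\phi_j'\geqslant0$. Otherwise $\phi_j'\geqslant-\frac16-2s$, $\phi_j\geqslant\frac2{27}+\frac s2$ and $1-2x\leqslant\frac13$. In both cases $(1-2x)\phi_j'+2\phi_j\geqslant0$, which proves (a).

\emph{Proof of (b).} We first show that $\phi_{k-2}(x)/x^b$ is decreasing.

Let $j=k-2$. Since $c<b$, it is enough that $(G_c-G_d)/x^c$ is decreasing. Equivalently, we need $\mathcal DG_c\leqslant\mathcal DG_d$, where $\mathcal D=x\partial_x-c$. For $G^{\rm N}$ and $x\geqslant1-2s$, this was shown in \eqref{eq:ratio}. For $x<1-2s$,
\[
\mathcal DG_n^{\rm N}=2(n-c)x(x^{n-1}-\xi^{n-1})+2n(n-1-c)sx^{n-1}-c\,\xi^{n-1}(2x-\xi).
\]
For the additional term under (R) and all $x$,
\[
\mathcal D\bigl(x^n-\tfrac13\eta^n\bigr)=(n-c)x\bigl(x^{n-1}-\tfrac13\eta^{n-1}\bigr)-\tfrac c3\eta^{n-1}(x-\eta).
\]
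Each of these five terms is at least as large at $n=d$ as at $n=c$, as required.

Let $j<k-2$ and $m=n_{k-2}\leqslant b$. It is enough that $\kappa_m(x,z)/x^m$ is decreasing in $x$. The kernel is continuous and vanishes for $x\geqslant L$. For $x<L$ it equals $2mx^{m-1}(f_1+f_2)$. Here $f_1=1-\alpha^{m-1}$ with $\alpha=(2-L/x)_+<1$, while $f_2=0$ under (N) and $f_2=\frac13t^{m-1}$ with $t=(1-2z/x)_+$ under (R). Where $\alpha>0$ we have $-xf_1'=(m-1)\alpha^{m-2}(2-\alpha)\geqslant\alpha^{m-1}$. Hence $f_1-xf_1'\geqslant1$ throughout. Also $xf_2'\leqslant\frac13(m-1)t^{m-2}(1-t)\leqslant\frac13$. So $(f_1+f_2)/x$ is decreasing, as required.

In both cases it follows that $\Psi(u)/u^{b+1}$ is decreasing, where $\Psi(u)=\int_0^u\phi_{k-2}$. With $n=n_{k-1}\geqslant2$, the contribution of $\kappa_n^{\rm N}$ to $\phi_{k-1}(x)$ is
\[
2n(n-1)x^{n-1}\int_0^1t^{n-2}\,\Psi\bigl(\tfrac12-x+\tfrac{tx}2\bigr)\,dt .
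\]
The argument $u$ of $\Psi$ decreases with $x$, while $u/(1-2x)$ increases. Thus $\Psi(u)/(1-2x)^{b+1}$ is increasing in $x$, and this contribution satisfies (b). So does the additional contribution under (R), because $(x-2z)_+^{n-1}/x$ is increasing in $x$.

\section{Proof of Theorem~\ref{th:counter}}\label{app:C}

We measure time in half rotations, so that $x,z\in[0,1]$, and we put $L=1-z$. Then
\[
\kappa_1=\ind\{x\leqslant L\},\qquad\kappa_2=\min\{x,2L-x\}_+,\qquad G_2(x,0)=x^2/2 .
\]
For single-item orders, both \eqref{eq:Omega} and \eqref{eq:v} become the map $f\mapsto1-\int_0^{1-x}f$. Its fixed point is the concave increasing function $F_*(x)=\sin x+\mu\cos x$, where $\mu=\sec1-\tan1$.

Consider an order that is preceded by a sojourn time with distribution function $F$ and followed by a run of single-item orders. Let $\Delta(F)$ be the limit, as the run grows, of the expected cost of changing its size from 1 to 2. It is given by \eqref{eq:marg} with $v_k=F_*$ on $[0,1]$, and it is Lipschitz in $F$. Let $F_{\rm s}$ and $F_{\rm d}$ be the stationary distribution functions after an order of size 1 and of size 2 when the two sizes alternate. We claim that
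\begin{equation}\label{eq:claim}
\Delta(F_{\rm s})>\Delta(F_*).
\end{equation}

This implies the theorem. Append a long run of single-item orders to $\bz$ and to $\bn$. By \eqref{eq:cut}, this changes $C(\bz)-C(\bn)$ by a bounded amount. Both sequences arise from $(1,1,\dots)$ by enlarging $J$ orders from left to right. For $\bz=(2,1,\dots,2,1,1,\dots,1)$, the distributions that precede these orders converge to $F_{\rm s}$. For $\bn$ they are all within $2^{-\lfloor(M-1)/2\rfloor}$ of $F_*$, by Lemma~\ref{lem:basic}. So \eqref{eq:claim} gives the result for large $M$.

To prove \eqref{eq:claim}, regard $p_1$ and $p_2$ as functions of $L$. Since $F_{\rm s}(z)-F_*(z)=\int_0^L(F_*-F_{\rm d})$, we have
\[
\Delta(F_{\rm s})-\Delta(F_*)=\int_0^1g(L)h(L)\,dL,\qquad g(L)=\frac1L\int_0^L(F_*-F_{\rm d}),\quad h=L(p_2-p_1).
\]

\emph{The function $h$.} The function $\rho(L)=p_1(L)/L=\int_0^1F_*(Lt)\,dt$ is concave, with $\rho(0)=\mu$, $\rho(1)=1-\mu$ and $\rho'(1)=\mu$. Hence $p_1/L^2$ is decreasing. Given $B>z$, the variable $A+B-z$ scales with $L$, as in Appendix~\ref{app:B}, so $p_2/L^2$ is increasing and at most 1. Thus $h$ changes sign at most once, from negative to positive, and $h\leqslant\mu$.

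We have $\rho(\frac34)=0.6244\ldots$ and $\rho'(\frac34)=0.3625\ldots$, so the tangent at $\frac34$ shows that $\rho(L)\leqslant\frac9{25}(1+L)$ on $[0,1]$. Moreover $p_2(L)=L^2-\int_0^1\kappa_2\,p_1(1-x)\,dx$ and $\int_0^1L\kappa_2\,dL=\frac x2-\frac7{24}x^3$. Therefore
\[
\int_0^1h\geqslant\frac14-\frac9{25}\int_0^1\Bigl(\frac x2-\frac{7x^3}{24}\Bigr)(1-x)(2-x)\,dx-\frac9{25}\int_0^1L^2(1+L)\,dL
=\frac14-\frac9{25}\Bigl(\frac{19}{180}+\frac7{12}\Bigr)=\frac1{500}.
\]

\emph{The function $g$.} Let $\nu=\int_0^1(1-F_{\rm s})$. By \eqref{eq:Omega} and $\kappa_2\leqslant x$, we have $0\leqslant F_{\rm d}(x)-x^2/2\leqslant\nu x$. Also $\nu=\int_0^1(1-x)F_{\rm d}(x)\,dx\leqslant\frac1{24}+\frac\nu6$, so that $\nu\leqslant\frac1{20}$. Consequently $g(0)=\mu$ and
\[
g'(L)\geqslant\rho'(L)-\frac L3-\frac1{20}\geqslant\frac{0.72-L}3 .
\]
The function $\tilde g(L)=g(L)+\frac16(L-0.72)_+^2$ is therefore increasing and at least $\mu$. By the sign pattern of $h$, we get $\int\tilde gh\geqslant\mu\int h$. Hence
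\[
\int_0^1gh\geqslant\frac\mu{500}-\mu\,\frac{0.28^3}{18}>0 ,
\]
which is \eqref{eq:claim}.

\end{document}
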